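# Learning intervention targets without faithfulness, a control group, or the network

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several datasets arise from one Directed Acyclic Graph (DAG) under hard interventions on unknown sets of variables. Existing guarantees for finding these sets rely on faithfulness conditions or restricted mechanisms, and most require an observational sample. We show that none of these is needed. For arbitrary positive densities, targets whose marginal distribution is changed are identifiable if and only if the design guarantees that any two variables are left untouched together in some dataset. The observational distribution is then identified too, even if it is never sampled. When it is sampled, the targets are given by a closed formula. For Gaussian DAGs we give an algorithm, polynomial in the number $q$ of variables, whose tolerance to estimation error does not depend on $q$. With bounded degree, conditioning and number of datasets, it finds all targets of strength $\delta$ from $O(\delta^{-2}\log q)$ observations per dataset. This rate is minimax optimal, and holds uniformly over a class in which the graph itself cannot be uniformly recovered.

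**Keywords:** Directed acyclic graph; Faithfulness; Identifiability; Target discovery; Uniform consistency.

## 1 Introduction

### 1.1 Motivation and framework

A drug acts directly on some genes and, through the regulatory network, changes the distribution of many others. Target discovery is the problem of telling the two groups apart. Castelletti and Peluso (2022) model it with $K$ datasets that share a Gaussian DAG. In each dataset, an unknown set of nodes is cut off from its parents and given a new distribution. A distinctive feature of their framework is that no dataset has to be observational.

Their theory treats the targets for a given graph, and the graph for given targets. It leaves open whether the data determine the targets when neither is given. One may expect this question to be as hard as learning the graph. That would be discouraging: structure learning typically needs faithfulness, is not uniformly consistent even then (Robins et al., 2003), and becomes so under restrictive strong-faithfulness conditions (Uhler et al., 2013). We prove that target discovery is free of these difficulties.

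### 1.2 Related works

Joint learning of graphs and unknown targets goes back to Eaton and Murphy (2007). Squires et al. (2020) identify the targets from a control sample under *direct $\mathcal I$-faithfulness*, which requires the conditional law of a target to change given every subset of the other variables. Brouillard et al. (2020), Jaber et al. (2020) and Yang et al. (2024) use related conditions. Gamella et al. (2026) need no control, but study interventions that keep the dependence on the parents. Xu et al. (2026) solve the penalized likelihood problem for unknown hard interventions exactly, by mixed-integer programming with a control group. Mazaheri et al. (2026) weaken faithfulness for learning the graph when the experimenter chooses the targets.

The closest work is Varıcı et al. (2021), who estimate targets in linear models from logarithmically many observations without learning the graph. They allow soft interventions. However, they require a control, faithfulness over all subsets of variables and an incoherence condition, and their worst-case running time is exponential. The graph can also be bypassed for a single mean shift in a linear model (Li et al., 2024) and for nonlinear additive noise models (Chen et al., 2023).

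We borrow three ideas. Working upward from the sinks is used for related problems by Ghoshal et al. (2019) and Chen et al. (2023). Our marginalization step is the factorization of Tian and Pearl (2002). Finally, the requirement that each pair of variables be jointly untouched somewhere is the *covariance condition* of Hyttinen et al. (2012), who use it with known targets to identify error covariances.

### 1.3 Contribution and structure of the paper

We make three contributions.

1. We characterize the designs that identify the targets and the observational distribution, with no faithfulness or parametric assumption (Theorem 3.1).
2. When a control is available, we give an explicit formula for the targets (Theorem 3.3).
3. For Gaussian data, with or without a control, we give an efficient and uniformly consistent estimator, optimal in the dimension and the signal strength (Theorems 4.1 and 4.2).

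Section 2 introduces the model. Section 3 treats identification, and Section 4 treats estimation and the posterior of Castelletti and Peluso. Section 5 discusses the limits of the results. All proofs are in the Supplementary Material at the end of the paper.

## 2 Model formulation

### 2.1 Directed acyclic graphs and interventions

Let $V=\{1,\dots,q\}$ and $[K]=\{1,\dots,K\}$. Each variable $X_j$ takes values in a $\sigma$-finite measure space, so it may be discrete or continuous. All densities are strictly positive, and identities between them hold almost everywhere. Dataset $k$ has joint density $p_k$ and marginals $p_{k,j}$.

A *representation* of $(p_1,\dots,p_K)$ consists of a DAG $\mathcal D$, conditional densities $f_j$, targets $I_k\subseteq V$ and densities $g_{kj}$ such that
$$
p_k(x)=\prod_{j\notin I_k}f_j(x_j\mid x_{\mathrm{pa}_{\mathcal D}(j)})\prod_{j\in I_k}g_{kj}(x_j),\qquad k\in[K].\tag{1}
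$$
Its *observational density* is $p_0=\prod_jf_j$, which need not be among the $p_k$. The DAG may be complete, and $f_j$ may depend on a parent weakly or not at all.

The *pattern* of node $j$ is the set of datasets that leave it untouched,
$$
S_j=\{k\in[K]:j\notin I_k\}.
$$

### 2.2 Designs and visible targets

A *design* is a family $\mathcal S$ of nonempty subsets of $[K]$ that is known to contain every pattern. It is *intersecting* if no two of its members are disjoint. There are two main examples.

* **Control design.** All patterns contain a given dataset, which is therefore observational.
* **Majority design.** All patterns have more than $K/2$ elements. No dataset need be observational, targets may overlap, and every node may be a target.

A representation is *visible* if $p_{k,j}\ne p_{l,j}$ whenever $k\notin S_j$ and $l\in S_j$. In words, a variable that is hit has a different distribution from when it is not. For a control and one treatment, this is direct $\mathcal I$-faithfulness for the empty conditioning set only, instead of all $2^{q-1}$ sets. The *Diffuse* simulations of Castelletti and Peluso are visible and follow the majority design.

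### 2.3 Gaussian DAG-models

In the Gaussian case, $L^\top X\sim\mathcal N_q(0,D)$ under $p_0$, where $D$ is diagonal and $L$ is unit triangular in a topological order. Each $g_{kj}$ is a centered normal density. Let $\Sigma_k$ and $\Omega_k$ be the covariance and precision matrices of $p_k$, for $k=0,\dots,K$. Put
$$
A=D^{-1/2}L^\top,\qquad \lambda_{kj}=1/(\Sigma_k)_{jj},\qquad P_k=\operatorname{diag}\big(\mathbb 1\{k\in S_j\}\big)_{j\in V}.
$$
Then $\Omega_0=A^\top A$, and (1) becomes
$$
\Omega_k=U_k+\sum_{j\in I_k}\lambda_{kj}e_je_j^\top,\qquad U_k=A^\top P_kA.\tag{2}
$$
We write $\|\cdot\|$ for the Euclidean and operator norms.

## 3 Theoretical properties of target learning

**Theorem 3.1.** *For a design $\mathcal S$, the following are equivalent.*

*(i) $\mathcal S$ is intersecting.*

*(ii) Any two visible representations of the same densities, with patterns in $\mathcal S$, have the same targets $I_1,\dots,I_K$.*

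*(iii) Any two representations of the same densities, with patterns in $\mathcal S$, have the same observational density $p_0$.*

*If (i) fails, then (ii) and (iii) already fail for Gaussian densities.*

*Proof.* Section S1.

The two representations may have different skeletons and incompatible causal orders. Under an intersecting design, the DAGs that explain the data with some visible targets are therefore exactly those that explain it with the true targets. Structure learning with unknown targets reduces to the known-target problem studied by Hauser and Bühlmann (2012).

With no information on the design, a part of the conclusion remains.

**Corollary 3.2.** *If $p_{k,j}\neq p_{l,j}$, then all representations, visible or not, agree on whether $j\in I_k\cup I_l$.*

*Proof.* Section S1.

So if a gene is differently distributed under two drugs, the two joint distributions determine whether it is a direct target of at least one of them.

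With a control, the targets can be written down.

**Theorem 3.3.** *For every representation, every $k$ and $j$, and almost all values $x,x'$ of $X_j$,*
$$
\mathbb E_{p_0}\!\left[\frac{p_k(x'\mid X_{-j})}{p_k(x\mid X_{-j})}\,\middle|\,X_j=x\right]=
\begin{cases}
p_{0,j}(x')/p_{0,j}(x),& j\notin I_k,\\[2pt]
p_{k,j}(x')/p_{k,j}(x),& j\in I_k.
\end{cases}\tag{3}
$$
*In the Gaussian case,*
$$
(\Sigma_0\Omega_k)_{jj}=
\begin{cases}
1,& j\notin I_k,\\
(\Sigma_0)_{jj}/(\Sigma_k)_{jj},& j\in I_k.
\end{cases}\tag{4}
$$

*Proof.* Section S2.

Formula (3) averages the conditional odds of the treated population over the controls. The result is the marginal odds of the controls at a non-target, and of the treated at a target. For Gaussian data, the targets whose variance changes are the positions where the diagonal of $\Sigma_0\Sigma_k^{-1}$ differs from one.

**Example.** Let $X_1=\varepsilon_1$, $X_2=X_1+\varepsilon_2$ and $X_3=X_1+4X_2+\varepsilon_3$, with independent standard normal errors. Intervene on $I_1=\{1,2\}$ with variances $1/3$ and $1/2$. Both before and after the intervention,
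$$
X_2\mid X_3\sim\mathcal N(3X_3/14,\;1/14).
$$
Direct $\mathcal I$-faithfulness fails, and any rule that clears a node on finding an invariant conditional misses node 2. The diagonal of $\Sigma_0\Omega_1$ is $(3,4,1)$, which gives the correct answer.

## 4 Estimation scheme and posterior inference

### 4.1 The algorithm

Consider the Gaussian model, with constants $\kappa\ge2$ and $0<\delta\le1$, under three conditions.

* **(A1)** All patterns belong to a known intersecting design $\mathcal S$.
* **(A2)** The eigenvalues of $\Sigma_0,\Sigma_1,\dots,\Sigma_K$ lie in $[\kappa^{-1},\kappa]$.
* **(A3)** $|\lambda_{kj}-\lambda_{lj}|\ge\delta$ whenever $k\notin S_j$ and $l\in S_j$.

No edge weight or partial correlation is bounded from below, and no sample from $p_0$ is required.

The algorithm receives $\mathcal S$, $\delta$, a tolerance $\epsilon>0$, and estimates $\widehat\Omega_k$ and $\widehat\lambda_{kj}$. Call a pair $(j,S)\in V\times\mathcal S$ *admissible* if $|\widehat\lambda_{kj}-\widehat\lambda_{lj}|\ge\delta/2$ for all $k\notin S$ and $l\in S$. Start with the set of resolved nodes $R=\emptyset$, and repeat the following two steps $q$ times.

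**Step 1.** For every admissible $(j,S)$ with $j\notin R$, form
$$
M_k=\widehat\Omega_k-\sum_{i\in R:\,k\notin\widehat S_i}\widehat\lambda_{ki}e_ie_i^\top-\mathbb 1\{k\notin S\}\,\widehat\lambda_{kj}e_je_j^\top
$$
and compute
$$
Q(j,S)=\min_{v,w}\ \sum_{k=1}^K\big\|M_kv-\mathbb 1\{k\in S\}w\big\|^2+4K\epsilon^2\|v\|^2.\tag{5}
$$
The minimum is over $v,w\in\mathbb R^q$ with $v_j=1$ and $v$ supported on $R\cup\{j\}$.

**Step 2.** Choose a pair with the smallest $Q$, set $\widehat S_j=S$, and add $j$ to $R$.

The output is $\widehat I_k=\{j:k\notin\widehat S_j\}$.

The cost is at most $q^2|\mathcal S|$ least-squares problems with at most $2q$ unknowns. It is polynomial in $q$ for every design if $K=O(\log q)$. It is polynomial in both $q$ and $K$ if the design allows each node to be hit a bounded number of times.

**Theorem 4.1.** *Assume (A1)–(A3). Suppose that $\|\widehat\Omega_k-\Omega_k\|\le\epsilon$ and $|\widehat\lambda_{kj}-\lambda_{kj}|\le\epsilon$ for all $k\in[K]$ and $j\in V$, where*
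$$
\epsilon\le\frac{\delta}{200\,\kappa^7\sqrt K}.
$$
*Then $\widehat I_k=I_k$ for every $k$.*

*Proof.* Section S3.

The tolerance involves neither $q$ nor the graph. Weak edges can make the algorithm resolve nodes in a non-causal order, but it never removes a variable or commits to an order. Only the discrete patterns pass from one round to the next. The proof shows that these are exact, so errors do not accumulate.

### 4.2 Sample complexity

Once the targets are known, (2) gives the matrices $U_k$. The missing control is then recovered from the identity
$$
\Omega_0=\sum_{k=1}^KU_k\,(U_1+\dots+U_K)^{-1}\,U_k,\tag{6}
$$
proved in Section S4. Let $\widehat\Omega_0$ be its plug-in version.

**Theorem 4.2.** *Let $q\geq 2$, and let $\mathcal M$ be the class of Gaussian models satisfying (A1)–(A3) in which every row of $\Omega_1,\dots,\Omega_K$ has at most $d$ nonzero entries, where $1\le d\le q$. Suppose that each dataset has $n$ independent observations, and put $m=\min\{d^2\log q,\ q\}$.*

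*(i) There is $C=C(\kappa,K)$ with the following property. If $n\ge Cm/\delta^2$, then the algorithm, run on estimates computable in polynomial time, satisfies*
$$
\inf_{\mathcal M}\ \mathbb P\Big(\widehat I_k=I_k\text{ for all }k,\ \ \|\widehat\Omega_0-\Omega_0\|\le C\sqrt{m/n}\Big)\ge1-\frac1q.
$$

*(ii) If $\mathcal S$ contains $[K]$ and at least one other set, then every estimator of the targets has worst-case error probability over $\mathcal M$ at least*
$$
1-\frac{nK\delta^2/4+\log2}{\log q}.
$$

*Proof.* Section S4.

The row condition holds if all degrees in the moral graph of $\mathcal D$ are below $d$. For fixed $d$, $\kappa$ and $K$, the minimax sample size is thus of order $\delta^{-2}\log q$. The lower bound uses the empty graph, so an unknown network costs only a constant factor. With no sparsity at all, $O(q/\delta^2)$ observations suffice. By contrast, $\mathcal M$ allows arbitrarily weak edges when $d\ge2$, so no sample size guarantees recovery of the graph.

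With a control, the logarithmic rate extends to categorical data.

**Proposition 4.3.** *Let the state spaces be finite, with counting measure. Suppose that each $p_k(x_j\mid x_{-j})$ is at least $1/\kappa$ and depends on at most $d$ of the other variables. Suppose also that $p_{0,j}\ge1/\kappa$ for all $j$, and that $\|p_{k,j}-p_{0,j}\|_1\ge\delta$ for $j\in I_k$. Then $I_k$ can be recovered with probability at least $1-1/q$, in time $nq^{O(d)}$, from $n\ge C(d,\kappa)\,\delta^{-2}\log q$ observations of each of $p_0$ and $p_k$.*

*Proof.* Section S4.

### 4.3 Posterior inference

Take the prior of Castelletti and Peluso (2022), or any proper prior that gives each pair of a DAG and a target family positive mass and a positive continuous parameter density. Fix $q$ and $K$, and let the common sample size $n$ tend to infinity. Let the data follow any Gaussian model of Section 2.3, with true targets $I_k^*$.

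**Proposition 4.4.** *The following limits hold almost surely.*

*(i) If the true variance of $X_j$ differs between datasets $k$ and $l$, then*
$$
\mathbb P(j\in I_k\cup I_l\mid\text{data})\to\mathbb 1\{j\in I_k^*\cup I_l^*\}.
$$

*(ii) Suppose that the truth satisfies (A1), and satisfies (A3) strictly. If the prior is conditioned on (A1) and (A3), then $\mathbb P(I_k=I_k^*\text{ for all }k\mid\text{data})\to1$.*

*Proof.* Section S5.

These probabilities are marginal over the DAG. They converge to the right values even when the posterior of the graph does not.

## 5 Discussion

Under hard interventions, the targets and the untreated distribution can be learned where the network cannot. Besides the design condition, Theorem 3.1(ii) rests on three structural assumptions, and none can simply be dropped.

* **Visibility.** Let two variables be dependent in the control and independent, with the same marginals, under treatment. Either variable alone can be the target.
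* **Hard interventions.** In a Gaussian model $X_1\to X_2$, change the variance of $X_1$. The reversed DAG explains the same data by soft interventions on both nodes, and both marginals change.
* **No hidden confounding.** Let $X_1=\varepsilon_1$ and $X_2=X_1/2+\varepsilon_2$, with Gaussian errors of variances $2$ and $3/4$ and covariance $3/4$. Replace $X_1$ by a standard normal. Both $\Sigma_0$ and $\Sigma_1$ are unchanged by swapping the variables, so $\{2\}$ fits as well as $\{1\}$.

We do not claim that the dependence on $d$, $\kappa$ or $K$ in Theorem 4.2 is optimal. We also leave open whether the bound on the unsampled $\Sigma_0$ in (A2) is needed, and whether Proposition 4.3 extends to designs without a control.

## SUPPLEMENTARY MATERIAL

### S1 Proofs of Theorem 3.1 and Corollary 3.2

Fix a representation and number the nodes in a topological order. Regard $f_j$ as a conditional density given all earlier variables. Write $F_T=\prod_{i\in T}f_i$, and let $h_{kj}$ be the factor of node $j$ in (1), either $f_j$ or $g_{kj}$. A function is *free of $x_s$* if it agrees almost everywhere with a function of $x_{-s}$.

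The first lemma takes the place of faithfulness: mechanisms of distinct nodes cannot cancel.

**Lemma S1.** *Let $T$ and $T'$ be disjoint subsets of $\{s+1,\dots,q\}$. If $F_T/F_{T'}=u(x_1,\dots,x_s)\,w(x_{-s})$ for positive functions $u,w$, then $f_i$ is free of $x_s$ for every $i\in T\cup T'$.*

*Proof.* Otherwise, let $i$ be the largest element of $T\cup T'$ for which $f_i$ is not free of $x_s$. Solve for $f_i$, absorbing the earlier factors into $u$ and the later ones into $w$. This gives
$$
f_i=\tilde u(x_1,\dots,x_{i-1})\,\tilde w(x_{-s}).
$$
Integrating over $x_i$ yields $1=\tilde u\int\tilde w\,dx_i$. So $\tilde u$ is free of $x_s$, and hence so is $f_i$, a contradiction. ∎

**Lemma S2.** *Consider two representations of the same densities, with nonempty patterns $S_j$ and $S_j'$.*

*(a) If $S_j\cap S_j'\neq\emptyset$ and $S_j\ne S_j'$, then $p_{k,j}$ is the same for all $k\in S_j\cup S_j'$.*

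*(b) If $S_j\cap S'_j\ne\emptyset$ for all $j$, then $p_0=p_0'$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Number the nodes according to the unprimed representation. Let $s$ be a sink of the primed DAG, and put $S'=S_s'$.

*Step 1: the factors that involve $x_s$.* Let $k\notin S'$. By the primed representation, $p_k/g'_{ks}$ is free of $x_s$. Hence so is
$$
\frac{h_{ks}}{g'_{ks}}\prod_{i>s:\,k\in S_i}f_i .
$$
By Lemma S1, each $f_i$ in this product is free of $x_s$, and then so is $h_{ks}/g'_{ks}$. Both terms of this ratio integrate to one in $x_s$, so $h_{ks}=g'_{ks}$.

Now let $k,l\in S'$. By the primed representation, $p_k/p_l$ is free of $x_s$. Apply the same argument to this ratio. It shows that $f_i$ is free of $x_s$ whenever $i>s$ and $S_i$ contains exactly one of $k,l$, and that $h_{ks}=h_{ls}$.

A nonempty pattern other than $S'$ either contains some $k\notin S'$ or is a proper subset of $S'$. In the second case it contains exactly one of some pair $k,l\in S'$. We conclude that:

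* $f_i$ is free of $x_s$ for every $i\ne s$ outside $T=\{i>s:S_i=S'\}$;
* $h_{ks}$ depends only on $x_s$ for $k\notin S'$;
* $h_{ks}$ equals one conditional density $h$ for all $k\in S'$.

*Step 2: claim (a) for $j=s$.* Since $S_s$ meets $S'$, we have $h=f_s$. Thus $h_{ks}=f_s$ for all $k\in S_s\cup S'$. Some $k$ belongs to exactly one of the two sets. For that $k$, the factor $h_{ks}$ depends only on $x_s$, by Step 1 if $k\notin S'$ and by definition if $k\notin S_s$. So $f_s$ depends only on $x_s$, and $p_{k,s}=f_s$ throughout $S_s\cup S'$.

*Step 3: integrating out $x_s$.* Write $T=\{i_1<\dots<i_b\}$, and set
$$
H_0=1,\qquad H_t=\int h\,f_{i_1}\cdots f_{i_t}\,dx_s,\qquad \tilde f_{i_t}=H_t/H_{t-1}.
$$
We have $\int H_t\,dx_{i_t}=H_{t-1}$. So $\tilde f_{i_t}$ is a positive conditional density of $x_{i_t}$ given the earlier variables other than $x_s$.

For $k\in S'$, the factors of $p_k$ that involve $x_s$ are $hF_T$, and they integrate to $\prod_{i\in T}\tilde f_i$. For $k\notin S'$, all nodes of $T$ are targets, and the only factor involving $x_s$ is $h_{ks}$, which integrates to one.

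Deleting $s$ and replacing $f_i$ by $\tilde f_i$ on $T$ therefore represents the marginal densities of $X_{-s}$, with unchanged patterns. Deleting the sink $s$ does the same for the primed representation. The induction hypothesis gives (a) for $j\neq s$.

*Step 4: claim (b).* Here $h=f_s$, so the factors of $p_0$ that involve $x_s$ are again $hF_T$. Hence $\int p_0\,dx_s$ is the observational density of the reduced representation. By induction it equals $\int p_0'\,dx_s$. Moreover, for any $k\in S'$,
$$
p_0(x_s\mid x_{-s})=hF_T/H_b=p_k(x_s\mid x_{-s})=f_s'=p_0'(x_s\mid x_{-s}).
$$
Thus $p_0=p_0'$. ∎

*Proof of Theorem 3.1.* Assume (i). Then (iii) is Lemma S2(b). For (ii), suppose $S_j\ne S'_j$. By symmetry, we may take $k\in S_j'\setminus S_j$. For $l\in S_j\cap S_j'$, Lemma S2(a) gives $p_{k,j}=p_{l,j}$, which contradicts visibility.

Conversely, let $S,S'\in\mathcal S$ be disjoint. Let all variables be independent centered normals, with variance 1 in the datasets of $S$, variance 2 in those of $S'$, and variance 3 elsewhere. Giving every node the pattern $S$, or every node the pattern $S'$, yields two visible representations. Their targets and observational densities differ. ∎

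*Proof of Corollary 3.2.* Restrict two representations to the datasets $k$ and $l$. If a node $i$ now has an empty pattern, give it the pattern $\{k\}$ and the mechanism $g_{ki}$. This changes neither the densities nor $I_k\cup I_l$. If the representations disagree about $j$, one of its patterns is $\{k,l\}$ and the other is a singleton. Lemma S2(a) then gives $p_{k,j}=p_{l,j}$. ∎

### S2 Proof of Theorem 3.3

Write $y=x_{-j}$, and expand
$$
p_0(x,y)\,\frac{p_k(x',y)}{p_k(x,y)}
$$
node by node in a topological order.

A node $i<j$ contributes $f_i$. A node $i>j$ also contributes $f_i$, evaluated at $x_j=x'$ if $i\notin I_k$ and at $x_j=x$ if $i\in I_k$. In both cases it is a conditional density for $y_i$. So the variables $y_q,\dots,y_{j+1}$ integrate out in turn.

Node $j$ contributes $f_j(x'\mid\cdot)$ if $j\notin I_k$, and $f_j(x\mid\cdot)\,g_{kj}(x')/g_{kj}(x)$ if $j\in I_k$. In the second case $g_{kj}=p_{k,j}$. The integral over $y$ is therefore $p_{0,j}(x')$ or $p_{0,j}(x)\,p_{k,j}(x')/p_{k,j}(x)$, respectively. Dividing by $p_{0,j}(x)$ gives (3).

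In the Gaussian case, (2) gives
$$
\Sigma_0\Omega_k=A^{-1}P_kA+\sum_{j\in I_k}\lambda_{kj}\Sigma_0e_je_j^\top .
$$
Since $A$ is triangular, $A^{-1}P_kA$ has the same diagonal as $P_k$. This proves (4). ∎

### S3 Proof of Theorem 4.1

Suppose that $\widehat S_i=S_i$ for all $i\in R$. We show that the next pair chosen is correct.

Put $W=A^{-1}$. By (A2), $\|A\|,\|W\|\le\sqrt\kappa$ and $\lambda_{kj}\in[\kappa^{-1},\kappa]$. For a pair $(j,S)$, define
$$
c_k=\big(\mathbb 1\{k\in S\}-\mathbb 1\{k\in S_j\}\big)\lambda_{kj}.
$$
By (2), every $v$ allowed in (5) satisfies
$$
\|M_kv-U_kv-c_ke_j\|\le2\epsilon\|v\|.\tag{7}
$$

*Step 1: some correct pair has a small score.* Let $j$ be the last node of $V\setminus R$ in a true topological order. The pair $(j,S_j)$ is admissible by (A3), and has $c_k=0$ for all $k$.

Take $v=A_{jj}We_j$. It is supported on $j$ and later nodes, all of which are in $R$. It has $v_j=1$ and $\|v\|\le\kappa$. With $w=A_{jj}A^\top e_j$, we have $U_kv=\mathbb 1\{k\in S_j\}w$. By (7),
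$$
Q(j,S_j)\le8K\kappa^2\epsilon^2.\tag{8}
$$

*Step 2: a change of coordinates.* Now let $(j,S)$ be the chosen pair, and let $v,w$ attain (5). Its score also obeys the bound in (8), so $\|v\|\le\sqrt2\kappa$. Put
$$
a=Av,\qquad b=W^\top w,\qquad r=W^\top e_j .
$$
Then $r^\top a=v_j=1$, $\|r\|\le\sqrt\kappa$ and $\|a\|\le\sqrt2\kappa^{3/2}$. Define
$$
z_k=W^\top\big(U_kv+c_ke_j-\mathbb 1\{k\in S\}w\big),
$$
whose coordinates are
$$
z_{ki}=\mathbb 1\{k\in S_i\}\,a_i+c_kr_i-\mathbb 1\{k\in S\}\,b_i .\tag{9}
$$
By (5), (7) and (8),
$$
\sum_k\|z_k\|^2\le2\kappa\,Q(j,S)\le\eta^2,\qquad \eta=4\kappa^{3/2}\sqrt K\,\epsilon .
$$
So the vector with entries $\zeta_i=\max_k|z_{ki}|$ has $\|\zeta\|\le\eta$.

*Step 3: use of the design.* Suppose $S\ne S_j$, and pick $l\in S\cap S_j$, so that $c_l=0$. We find a dataset $k$ in exactly one of $S$ and $S_j$, and a set $J\subseteq\{i:l\in S_i\}$, such that
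$$
|a_i-\lambda r_i|\le2\zeta_i\quad(i\in J),\qquad \lambda|r_i|\le3\zeta_i\quad(i\notin J),\tag{10}
$$
where $\lambda=\lambda_{kj}$. All identities below are instances of (9).

*Case 1: there is $k\in S_j\setminus S$.* Then $c_k=-\lambda$. Let $J=\{i:k,l\in S_i\}$.

* If $i\in J$, then $a_i-\lambda r_i=z_{ki}$.
* If $k\notin S_i$, then $-\lambda r_i=z_{ki}$.
* If $k\in S_i$ and $l\notin S_i$, use (A1) to pick $t\in S_i\cap S$. Then $c_t\ge0$ and $(\lambda+c_t)r_i=z_{ti}-z_{ki}-z_{li}$.

*Case 2: $S_j\subsetneq S$.* Pick $k\in S\setminus S_j$, so that $c_k=\lambda$. Let $J=\{i:l\in S_i,\ k\notin S_i\}$.

* If $i\in J$, then $a_i-\lambda r_i=z_{li}-z_{ki}$.
* If $k,l\notin S_i$, then $\lambda r_i=z_{ki}-z_{li}$.
* If $k\in S_i$, use (A1) to pick $t\in S_i\cap S_j$. Then $t\in S$, $c_t=0$ and $\lambda r_i=z_{ki}-z_{ti}$.

This proves (10) in both cases.

*Step 4: the variances in datasets $k$ and $l$ nearly agree.* Let $r_J$ denote $r$ with its entries outside $J$ set to zero. By (10), $\|(a-\lambda r)_J\|\le2\eta$ and $\|r-r_J\|\le3\kappa\eta$. Substituting in $r^\top a=1$ gives
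$$
\big|1-\lambda\|r_J\|^2\big|\le2\kappa^{1/2}\eta+3\sqrt2\,\kappa^{5/2}\eta\le7\kappa^{5/2}\eta .
$$
Dividing by $\lambda$,
$$
\big|(\Sigma_k)_{jj}-\|r_J\|^2\big|\le7\kappa^{7/2}\eta .\tag{11}
$$

Next, write $X_j=r^\top AX=r_J^\top AX+(r-r_J)^\top AX$. In dataset $l$, the nodes of $J$ are untouched, so the variables $(AX)_i$, $i\in J$, are independent standard normals. The first term therefore has standard deviation $\|r_J\|$. The second has standard deviation at most $\kappa\|r-r_J\|\le3\kappa^2\eta$. Both $\|r_J\|$ and $(\Sigma_l)_{jj}^{1/2}$ are at most $\sqrt\kappa$, so
$$
\big|(\Sigma_l)_{jj}-\|r_J\|^2\big|\le6\kappa^{5/2}\eta .\tag{12}
$$

Combining (11) and (12),
$$
|\lambda_{kj}-\lambda_{lj}|\le13\kappa^{11/2}\eta=52\kappa^7\sqrt K\epsilon\le0.26\,\delta .
$$
In Case 2, $k\notin S_j$ and $l\in S_j$, so this contradicts (A3). In Case 1, $k\notin S$ and $l\in S$, so admissibility gives $|\lambda_{kj}-\lambda_{lj}|\ge\delta/2-2\epsilon\ge0.49\,\delta$, again a contradiction. Hence $S=S_j$, and the induction is complete. ∎

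### S4 Proofs of Theorem 4.2 and Proposition 4.3

*Proof of (6).* Let $N=\sum_kP_k$. This diagonal matrix has entries $|S_j|\ge1$, and $\sum_kU_k=A^\top NA$. The right side of (6) is therefore $\sum_kA^\top P_kN^{-1}P_kA=A^\top A$. ∎

*Proof of Theorem 4.2(i).* Constants $C_i$ depend only on $\kappa$ and $K$. Let $\widehat\Sigma_k$ be the sample second-moment matrix, and put $\widehat\lambda_{kj}=1/(\widehat\Sigma_k)_{jj}$. We construct estimates with error at most $\epsilon=C_1\sqrt{m/n}$.

Suppose first that $m=q$. The standard Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) gives $\max_k\|\widehat\Sigma_k-\Sigma_k\|\le C_2\sqrt{q/n}$ with probability at least $1-1/q$. For $C$ large this is at most $1/(2\kappa)$. Then $\widehat\Omega_k=\widehat\Sigma_k^{-1}$ and $\widehat\lambda_{kj}$ have errors at most $2\kappa^2C_2\sqrt{q/n}$.

If $m=d^2\log q$, we use the estimator of Cai et al. (2011), symmetrized as in Yuan (2010). We drop the index $k$. Each entry of $\widehat\Sigma-\Sigma$ and of $\widehat\Sigma\Omega-\mathrm{Id}$ is a centered average of products of two normals with variances at most $\kappa$. By Bernstein's inequality, with probability at least $1-1/q$, all these entries in all datasets are bounded by $\tau=C_3\sqrt{\log q/n}$. For $C$ large, $\tau\le1/(8d\kappa)$.

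Let $\theta_j$ minimize $\|\theta\|_1$ subject to $\|\widehat\Sigma\theta-e_j\|_\infty\le\tau$, and put $\Delta=\theta_j-\Omega e_j$. The vector $\Omega e_j$ is feasible and $d$-sparse. Hence $\|\Delta\|_1\le2\sqrt d\,\|\Delta\|$ and $\|\widehat\Sigma\Delta\|_\infty\le2\tau$. It follows that
$$
\frac{\|\Delta\|_1^2}{4d\kappa}\le\Delta^\top\Sigma\Delta\le2\tau\|\Delta\|_1+\tau\|\Delta\|_1^2,
$$
so $\|\Delta\|_1\le16d\kappa\tau$.

Let $\widehat\Omega$ be a symmetric matrix closest to $(\theta_1,\dots,\theta_q)$ in maximum column $\ell_1$ norm. Its error is at most $32d\kappa\tau$ in that norm, and so also in operator norm, by symmetry. The error of $\widehat\lambda_{kj}$ is at most $2\kappa^2\tau$. All the optimizations are linear programs.

In both cases, Theorem 4.1 applies for $C$ large, so the targets are exact. The plug-in estimates of $U_k$ from (2) then have error at most $2\epsilon$. Finally, $\|U_k\|\le\kappa$ and $\sum_kU_k\succeq\Omega_0\succeq\kappa^{-1}\mathrm{Id}$. So the right side of (6) is Lipschitz near the truth, with radius and constant depending only on $\kappa$ and $K$. This gives the bound on $\widehat\Omega_0$. ∎

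*Proof of Theorem 4.2(ii).* Fix $S\in\mathcal S$ with $S\ne[K]$, and take the empty graph with unit variances. In model $j$, node $j$ has pattern $S$ and interventional variance $1/(1+\delta)$, and all other nodes have pattern $[K]$. These $q$ models belong to $\mathcal M$ and have distinct targets. The Kullback–Leibler divergence of each from the model without interventions is at most
$$
\frac{nK}2\Big(\log(1+\delta)-\frac\delta{1+\delta}\Big)\le\frac{nK\delta^2}4 .
$$
Fano's inequality gives the claim. ∎

*Proof of Proposition 4.3.* Implied constants depend on $d$ and $\kappa$. Put $\epsilon=\sqrt{\log q/n}$. By Hoeffding's inequality, with probability at least $1-1/q$, all cell probabilities of at most $2d+1$ variables are estimated within $O(\epsilon)$ in both samples. Under $p_k$ these probabilities are at least $\kappa^{-2d-1}$. So the corresponding empirical conditionals also have error $O(\epsilon)$.

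For each $j$, consider subsets of $V\setminus\{j\}$ of size at most $d$, and choose $B$ to minimize
$$
\max_{B'}\ \max_x\ \big|\widehat p_k(x_j\mid x_B)-\widehat p_k(x_j\mid x_{B\cup B'})\big| .
$$
The true conditioning set $B^*$ has value $O(\epsilon)$. Taking $B'=B^*$ then shows that $\widehat p_k(x_j\mid x_B)$ is uniformly within $O(\epsilon)$ of $p_k(x_j\mid x_{-j})$.

Fix a value $x$. Insert this estimate in the left side of (3) and average over the controls with $X_j=x$. The true integrand is bounded and depends on at most $d$ variables, so the error is $O(\epsilon)$. Normalize the result over $x'$ to sum to one. By (3), this estimates $p_{0,j}$ if $j\notin I_k$, and $p_{k,j}$ if $j\in I_k$, within $O(\epsilon)$. Declare $j$ a target when its $\ell_1$ distance from $\widehat p_{0,j}$ exceeds $\delta/2$. This is correct for all $j$ once $C(d,\kappa)$ is large. ∎

### S5 Proof of Proposition 4.4

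Group one observation from each dataset into a single Gaussian vector. The prior gives positive mass to every Kullback–Leibler neighborhood of its true law. In (ii) this remains true after conditioning, because (A3) holds strictly.

By the theorem of Schwartz (1965), the posterior mass of every weak neighborhood of the true law then tends to one almost surely. For centered Gaussian laws, the weak topology is the Euclidean topology on $(\Sigma_1,\dots,\Sigma_K)$.

For a given DAG and target family, the covariance tuples of the model form a relatively closed set among positive definite tuples. Indeed, every parameter appearing in (1) is a regression coefficient, a residual variance or a marginal variance of some $\Sigma_k$. It therefore converges when the tuple does. Imposing (A3) preserves closedness.

There are finitely many models, so the total posterior mass of those that do not contain the true tuple tends to zero. Corollary 3.2 applied to the remaining models gives (i), and Theorem 3.1 gives (ii). ∎
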